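# Dynamic Balanced Active Inference: One Update Attains the Testing Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The first labels collected in active inference can be used to refit the predictor, or to decide which variables the sample should balance. We prove that the second use achieves a precision that refitting alone cannot. Our design learns its balancing variables and inclusion probabilities from a pilot sample, then completes the pilot to a balanced sample. Its estimator is exactly unbiased, and is asymptotically normal under mild conditions. With $m$ labels and $M$ candidate kernels, using a kernel with $D$ degrees of freedom costs $\sqrt{D\log(mM)}/m$ in excess variance, where regression adjustment costs $D/m$. For smooth functions of a few unknown covariates, we determine the minimax excess variance over all adaptive procedures. It follows the rate of nonparametric testing, down to a floor set by numerical integration. Sequential active inference, and every design that ignores the labels, cannot beat the polynomially slower rate of nonparametric estimation. One update of the balancing variables is therefore necessary and sufficient.

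## 1 Introduction

Many population means must be estimated from a large pool of cheap covariates and a few expensive labels. Active inference [2] predicts every label, samples instances according to the model's uncertainty, and corrects the predictions by inverse probability weighting. Its variance has a part due to label noise and a part due to model error. Chen, Zhou, Peng and Wang [1] proposed to remove the second part by drawing a sample that is balanced on the uncertainty score.

Their paper ends by asking for a dynamic method, in which the balancing variables change as the data accumulate. It leaves open whether such a method can be unbiased, variance reducing and asymptotically normal, and how often it should update. Behind this lies the question of whether updating the balance is useful at all. Labels that tell us what to balance could also be used to refit the predictor, and in low dimension balancing a variable and adjusting for it have the same first-order effect.

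We show that the two uses of the labels have different prices. To adjust for $D$ features, one must estimate $D$ coefficients from noisy labels. To balance them, one only needs to detect that they matter. Suppose the model error is an $\alpha$-smooth function of $k$ unknown covariates out of $p$, where $p$ is large, and put $s=\alpha/k\ne1/4$. We prove that the minimax excess over the oracle variance is of order

$$m^{-2s}+\left(\frac{\sqrt{\log p}}{m}\right)^{4s/(4s+1)}.$$

A design that ignores the labels has excess at least of order $m^{-2s/(2s+1)}$, whichever estimator follows it.

The contributions are as follows.

- A design with learned predictors, probabilities and balancing variables, which has exact unbiasedness, a finite-sample variance bound on any pool, and a central limit theorem (Theorem 1).
- An oracle inequality in which the degrees of freedom per label enter through their square root (Theorem 2).
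- Lower bounds for all adaptive procedures, for all label-free designs, and for sequential active inference (Theorem 3).
- The resulting minimax rate (Theorem 4), and an example in which even the limiting variances differ (Corollary 1).

**Related work.** *(1) Active inference.* Prediction-powered inference [3], sequential active inference [2] and pro-active inference [4] reduce model error through a predictor, as does cross-fitted regression adjustment [5]. The analysis in [1] assumes that the uncertainty score consistently estimates the absolute model error, and it uses a conjectured independence property of the cube method [6]. We need neither assumption.

*(2) Balanced sampling.* Harshaw et al. [7] bound the variance of the Gram–Schmidt walk [8] by a ridge loss, and we use their bound. The closest rate theory is that of Cytrynbaum [9], who studies the minimax excess variance of label-free experimental designs with an unadjusted estimator. We adopt this criterion, and allow arbitrary estimators and label-dependent designs. The term $m^{-2s}$ corresponds to his rate for known covariates and goes back to Bakhvalov [10]. The idea of supplementing an existing sample to restore balance is due to Tillé and Favre [11].

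*(3) Learned designs.* Pilot outcomes have been used to form strata [12] and pairs [13]. Recent designs balance a learned score [14], update probabilities between balanced batches [15], or learn which covariates to use in rerandomization [16]. We know of no earlier result that separates learned balance from every label-free design with its best estimator, or that finds the optimal rate for learned balance.

*(4) Testing and estimation.* The exponent $2s/(2s+1)$ is that of regression [17, 18]. The exponent $4s/(4s+1)$, and the use of quadratic statistics to find relevant variables, come from signal detection and variable selection [19, 20]. What is new is that this exponent governs the estimation of a mean.

## 2 Problem setup

The pool consists of covariates $X_1,\dots,X_n$ with unobserved labels $Y_i=f(X_i)+\varepsilon_i$. The budget, written $n_b$ in [1], is $m$, with $3\le m\le n$. Let $\xi_i$ indicate that $Y_i$ is acquired. Given predictions $\hat f_i$ and probabilities $\pi_i$, the general difference estimator is

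$$\tilde\theta=\frac1n\sum_{i=1}^n\left[\hat f_i+(Y_i-\hat f_i)\frac{\xi_i}{\pi_i}\right].\tag{1}$$

First regard the pool as fixed, with mean $\theta_n=n^{-1}\sum_if(X_i)$ and noise variances $\sigma_i^2$. Define the oracle variance and the excess variance by

$$V=\frac{m}{n^2}\,\mathbb E\sum_i\frac{\sigma_i^2}{\pi_i},\qquad \mathcal E=m\,\mathbb E(\tilde\theta-\theta_n)^2-V.$$

Now let the pool be i.i.d., with $\theta^*=\mathbb EY_1$. If $\tilde\theta$ is conditionally unbiased for $\theta_n$, then

$$\mathbb E(\tilde\theta-\theta^*)^2=\frac{\operatorname{Var}f(X_1)}n+\frac{\mathbb EV}m+\frac{\mathbb E\mathcal E}m.\tag{2}$$

The first two terms form the target variance of [1].

For lower bounds, a *procedure* sees the whole pool and a private random seed. It queries distinct labels one at a time, and both its choices and its stopping time may depend on everything seen. It uses at most $m$ labels in expectation, whatever $f$ is, and returns any estimate $\hat\theta$. For unit noise variance, its excess is

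$$\mathcal E^*(f)=m\left\{\mathbb E(\hat\theta-\theta^*)^2-\frac{\operatorname{Var}f(X_1)}n\right\}-1.$$

Two subclasses serve as benchmarks.

- A procedure is *label-free* if its sample does not depend on the labels. Its estimator is arbitrary.
- *Sequential active inference* [2] visits the instances in order and returns (1). It computes $\hat f_i$ and $\pi_i>0$ from $X_i$ and the history of the earlier instances, then draws $\xi_i\sim\operatorname{Bernoulli}(\pi_i)$.

## 3 Dynamic balanced active inference

Fix $\gamma\in[1/\log m,1]$ and set

$$\rho=\frac{\gamma m}{4n},\qquad \lambda=20\log m,\qquad \kappa=\frac{\gamma\log m}{m}.$$

The pilot indicators $\eta_i$ are independent $\operatorname{Bernoulli}(\rho)$ variables. The final probabilities must satisfy

$$\frac m{2n}\le\pi_i\le1,\qquad \sum_i\pi_i\le m.\tag{3}$$

The lower bound is the one supplied by the mixed rule of [1, 2] with mixing weight $1/2$. Learned probabilities can be normalized within each fold of Algorithm 1 to meet the budget.

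A *kernel* means $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ with $\|\Phi\|\le1$. Write $\|\cdot\|_K$ for its Hilbert space norm and $\|r\|_n^2=n^{-1}\sum_ir(X_i)^2$. With $\mathbf K$ its Gram matrix on the pool, put

$$H=\mathbf K(\mathbf K+n\kappa I)^{-1},\qquad \operatorname{df}=\operatorname{tr}H,$$

$$\mathcal L_K(r)=\min_g\left\{\|r-g\|_n^2+\kappa\|g\|_K^2\right\}=\frac1n\,r^\top(I-H)r.$$

This ridge loss involves no label noise.

**Completing the pilot.** The pilot is drawn before we know what to balance. Discarding it would waste labels, and reweighting it would inflate the noise. We instead use the second stage to cancel its imbalance.

Given a set of instances with balancing vectors $\|v_i\|\le1$, define

$$a_i=\frac{\pi_i-\rho}{1-\rho},\quad d_i=a_i(1-a_i),\quad w_i=(1-\rho)d_i,\quad z_i=(1-a_i)(\eta_i-\rho),$$

$$\Gamma=\lambda I+\sum_iw_iv_iv_i^\top,\qquad P_{il}=v_i^\top\Gamma^{-1}v_l,\qquad u_i=\sum_{l\ne i}P_{il}z_l.$$

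Clip $u_i$ to $[-1/2,1/2]$, subtract the mean of the clipped variable over the pilot draw, and call the result $\bar u_i$. The completed fractional sample is

$$q_i=\eta_i+(1-\eta_i)(a_i-d_i\bar u_i).\tag{4}$$

It is rounded to $\xi$ by Lemma 3 in the appendix.

**Algorithm 1** Dynamic balanced active inference

1. Assign the instances independently and uniformly to folds $F_1,F_2,F_3$. Draw the pilot and label it.
2. For each $h$ modulo 3, compute a predictor $\hat f_h$, a kernel $K_h$ and probabilities $(\pi_i)_{i\in F_h}$. Use only the covariates, the folds, and the indices and labels of the pilot in $F_{h+1}$.
3. On $F_h$, apply (4) with $v_i=m\Phi_h(X_i)/(2n\pi_i)$. Round, and label the newly selected instances.
4. Return (1), with $\hat f_i=\hat f_h(X_i)$ for $i\in F_h$.

**Remark 1.** *The folds are a form of cross-fitting [5]. Using three in a cycle makes their errors exactly uncorrelated, so no stability of the learner is required.*

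**Learning what to balance.** Suppose we have a fixed predictor $\hat f$ and candidate kernels $K^{(1)},\dots,K^{(M)}$. They may be built from different uncertainty scores, embeddings or subsets of covariates. Let $H_j,\operatorname{df}_j,\mathcal L_j$ be the associated quantities, and let $H_j^\circ$ be $H_j$ with its diagonal set to zero.

Let $R_i$ be $Y_i-\hat f(X_i)$ clipped to $[-T,T]$, where $T=1+2\sqrt{\log m}$. For fold $h$, put $W_i=3\rho^{-1}\eta_i\mathbf 1\{i\in F_{h+1}\}R_i$ and choose the kernel that maximizes

$$\frac1nW^\top H_j^\circ W-C_1\frac{\sqrt{\operatorname{df}_j\Delta}}{\gamma m},\qquad \Delta=\log(mM).\tag{5}$$

Here $C_1$ is a sufficiently large universal constant. The criterion measures how much model error a kernel explains, without fitting that error.

## 4 Theoretical properties

We use the following assumptions.

**Assumption 1.** *Given the pool, the $\varepsilon_i$ are independent and centered with finite variances, and $\mathbb E\|f-\hat f_h\|_n^2<\infty$.*

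**Assumption 2.** *The predictor $\hat f$ is fixed, $|f-\hat f|\le1$, and $\mathbb Ee^{t\varepsilon_i}\le e^{t^2/2}$ for all real $t$, given the pool.*

**Assumption 3.** *The $X_i$ are i.i.d. uniform on $[0,1]^p$, the noise is independent standard normal, and the initial predictor is zero. For a fixed $\epsilon>0$, as $m\to\infty$,*

$$n\ge m^{3/2},\qquad p\ge(m\log n)^{1+\epsilon},\qquad \log p=m^{o(1)}.$$

Assumptions 1 and 2 place no condition on the covariates. Theorems 1 and 2 are conditional on an arbitrary pool, and their finite-sample constants are universal. Assumption 3 specifies the model for the minimax comparison. Constants under it may depend on the parameters declared fixed.

**Theorem 1** (Validity for any learner)**.** *Suppose Assumption 1 holds.*

*(a) Algorithm 1 uses at most $m$ labels in expectation, $\mathbb E\tilde\theta=\theta_n$, and*

$$0\le\mathcal E\le C\sum_{h=1}^3\mathbb E\left[\mathcal L_{K_h}(f-\hat f_h)+\left(\frac1m+\frac{m^2}{n^2\log m}\right)\|f-\hat f_h\|_n^2\right].$$

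*(b) Let $m\to\infty$ and $\mathcal E\to0$. Suppose the fourth moments of the noise are bounded and its variances are bounded away from zero. Suppose also that $n^{-1}\sum_i\mathbb E|\pi_i/\pi_i^*-1|\to0$ for nonrandom $\pi_i^*$ satisfying (3). Then*

$$\frac{\sqrt m(\tilde\theta-\theta_n)}{\sqrt{V^*}}\xrightarrow{d}\mathcal N(0,1),\qquad V^*=\frac m{n^2}\sum_i\frac{\sigma_i^2}{\pi_i^*}.$$

*One may replace $V^*$ by $\hat V=mn^{-2}\sum_i\xi_i(Y_i-\check f_i)^2/\pi_i^2$, for any predictions $\check f_i$ computed as in step 2 with $\mathbb E\|\check f-f\|_n^2\to0$.*

For an i.i.d. pool with $m=o(n)$ and bounded $\operatorname{Var}f(X_1)$, the difference $\theta_n-\theta^*$ is negligible in (b).

**Theorem 2** (Oracle inequality)**.** *Under Assumptions 1 and 2, Algorithm 1 with rule (5) satisfies*

$$\mathcal E\le C\min_{j\le M}\left\{\mathcal L_j(f-\hat f)+\frac{\sqrt{\operatorname{df}_j\Delta}}{\gamma m}+\frac{\operatorname{df}_j}{n}\right\}+\frac{C\Delta^3}{\gamma^2m}+\frac{Cm^2}{n^2\log m}.$$

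Since $\operatorname{df}_j\le m$, the terms containing $n$ are absorbed by the others when $n\ge m^{3/2}$. The usual bound for ridge regression adjustment contains $\operatorname{df}_j/m$ in place of the square-root term.

We next show that both prices are unavoidable. Fix $k$ and a smooth function $\psi$ with compact support in $(0,1)^k$. Choose it odd under $x_1\mapsto1-x_1$, with $|\psi|\le1$ everywhere and $|\psi|=1$ on a set of volume at least $1/2$.

Divide $[0,1]^k$ into $D$ congruent cubes $Q$, and let $\psi_Q$ be $\psi$ with its argument rescaled to $Q$. Let $x^{(1)},\dots,x^{(\lfloor p/k\rfloor)}$ be disjoint blocks of $k$ coordinates. Define $\mathcal B(D,\delta)$ as the class of functions

$$f(x)=\theta+\delta\sum_Q\zeta_Q\psi_Q(x^{(J)}),\qquad |\theta|\le\tfrac12,\quad \zeta_Q=\pm1,\quad J\le\lfloor p/k\rfloor.\tag{6}$$

**Theorem 3** (Lower bounds)**.** *Suppose Assumption 3 holds, fix $b>0$, and let $m^b\le D\le m/100$. There are constants $c,C>0$, independent of $D$ and $\delta$, such that for large $m$*

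$$\sup_{f\in\mathcal B(D,\delta)}\mathcal E^*(f)\ge c\delta^2-\frac{C\log m}m$$

*in each of the following cases:*

*(a) the procedure is label-free and $\delta^2\le cD/m$;*

*(b) the procedure is arbitrary, $D\le m^{1-b}$, and $\delta^2\le c\sqrt{D\log p}/m$;*

*(c) the procedure is sequential active inference and $\delta^2\le cD/m$.*

Now fix $\alpha>0$ and put $\ell=\lceil\alpha\rceil-1$. Let $\mathcal F$ consist of the functions on $[0,1]^p$ that depend on at most $k$ coordinates and lie in the unit Hölder ball. That is, their derivatives of orders $0,\dots,\ell$ are bounded by one, and those of order $\ell$ are $(\alpha-\ell)$-Hölder with constant one.

**Theorem 4** (Minimax excess variance)**.** *Suppose Assumption 3 holds and let $s=\alpha/k$. The infimum over all procedures satisfies*

$$\inf\ \sup_{f\in\mathcal F}\mathcal E^*(f)\asymp\begin{cases}m^{-2s},&s<1/4,\\[2pt] \left(\sqrt{\log p}/m\right)^{4s/(4s+1)},&s>1/4,\end{cases}$$

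*and it equals $m^{-1/2+o(1)}$ at $s=1/4$. Algorithm 1 attains these rates with the plain estimator $m^{-1}\sum_i\xi_iY_i$. Every label-free procedure, and every version of sequential active inference, satisfies*

$$\sup_{f\in\mathcal F}\mathcal E^*(f)\ge c\,m^{-2s/(2s+1)}.$$

The gap is polynomial in $m$ for every $s>0$. For $s<1/4$, the lower bound $m^{-2s}$ holds even when the relevant coordinates are known, so learning them costs nothing in rate. The upper bounds hold for any covariate distribution on $[0,1]^p$.

The separation can also appear in the limiting variance itself.

**Corollary 1.** *Suppose Assumption 3 holds, $D/m\to\vartheta\in(0,1/100)$, and $\delta^2=cD/m$ with $c$ from Theorem 3. Over $\mathcal B(D,\delta)$, label-free procedures and sequential active inference have worst-case excess at least $c^2\vartheta-o(1)$. Algorithm 1 achieves at most $C\vartheta^2+o(1)$, which is strictly smaller for small $\vartheta$.*

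All proofs are in Appendix A.

## 5 Label budget saving

Inverting Theorem 4 gives the number of labels needed to bring the excess variance below a level $t$. Table 1 lists it for Lipschitz model errors. For $k\ge4$, one update saves a factor of order $1/t$, up to logarithms.

Table 1: Order of the required budget, omitting logarithmic factors. The entries follow from Theorem 4 and are not experimental results.

| Relevant covariates | Label-free or sequential active inference (lower bound) | Algorithm 1 (optimal) |
|---|---|---|
| $k=1$ | $t^{-3/2}$ | $t^{-5/4}$ |
| $k=2$ | $t^{-2}$ | $t^{-3/2}$ |
| $k=4$ | $t^{-3}$ | $t^{-2}$ |
| $k>4$ | $t^{-1-k/2}$ | $t^{-k/2}$ |

## 6 Discussion

The proposal in [1] was that information about the size of the model error should guide balancing. Our results identify information of this kind that suffices: the size of the error along each candidate feature space. It takes fewer labels to learn than the error itself. Because the pilot can be balanced after the fact, a single update is enough.

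Several questions remain. Algorithm 1 returns to the pool once, so it does not cover streams with irrevocable decisions. The lower bounds use many candidate covariates; with few, a label-free design can balance them all. We have not determined the logarithmic factor at $s=1/4$, the optimal rate for $n<m^{3/2}$, or practical constants. The rate-optimal tuning also uses $k$ and $\alpha$.

# Appendix

## A Proof

### A.1 Technical lemmas

The first two lemmas are published results.

**Lemma 1** ([7], robustness parameter $1/2$)**.** *For vectors with $\|v_i\|\le1$, the Gram–Schmidt walk gives centered signs $\chi_i$ such that, for all $y$ and $\beta$,*

$$\operatorname{Var}\Big(\sum_iy_i\chi_i\Big)\le2\sum_i(y_i-\langle\beta,v_i\rangle)^2+2\|\beta\|^2.$$

**Lemma 2** ([21, 22], specialized to quadratic forms)**.** *Let the $Z_i$ be independent and centered, with $|Z_i|\le B$ and $\mathbb EZ_i^2\le v$. Let $A$ be symmetric with zero diagonal. With probability at least $1-Ce^{-x}$,*

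$$|Z^\top AZ|\le C\Big(v\|A\|_F\sqrt x+v\|A\|_{\rm op}\,x+B\sqrt v\max_i\|A_{i\cdot}\|_2\,x^{3/2}+B^2\max_{i,l}|A_{il}|\,x^2\Big).$$

The next lemma combines Lemma 1 with the binary rounding argument of [23].

**Lemma 3** (Rounding)**.** *For $q\in[0,1]^N$ and $\|v_i\|\le1$, there is a random $\xi\in\{0,1\}^N$ with $\mathbb E\xi=q$ such that, for all $y$ and $\beta$,*

$$\operatorname{Var}\Big(\sum_iy_i\xi_i\Big)\le2\sum_iq_i(y_i-\langle\beta,v_i\rangle)^2+2\|\beta\|^2.$$

*Proof.* Write $e_i=y_i-\langle\beta,v_i\rangle$ and choose $l_0$ with $4^{l_0}\ge N$. Round each $q_i$ independently and without bias to a neighboring multiple of $2^{-l_0}$. The rounding variances satisfy $t_i\le4^{-l_0-1}$, so this step contributes at most $2\sum_it_ie_i^2+\|\beta\|^2/2$.

For $l=l_0,\dots,1$, let $A_l$ be the set of coordinates that are currently odd multiples of $2^{-l}$. Add $2^{-l}\chi_i$ to them, using Lemma 1 on $A_l$. The resulting process is a martingale in $[0,1]^N$ that ends at a vertex. Step $l$ contributes at most $2\cdot4^{-l}(\mathbb E\sum_{i\in A_l}e_i^2+\|\beta\|^2)$. Sum the contributions and use

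$$t_i+\sum_l4^{-l}\,\mathbb P(i\in A_l)=\operatorname{Var}\xi_i\le q_i.\qquad\square$$

**Lemma 4** (Completion)**.** *Fix $\pi_i\in[m/(2n),1]$ and $\|v_i\|\le1$. Formula (4), followed by Lemma 3, gives $\xi\ge\eta$ with $\mathbb E\xi=\pi$. For all $y$ and $\beta$,*

$$\operatorname{Var}\Big(\sum_iy_i\xi_i\Big)\le C\Big[\sum_i\pi_i(y_i-\langle\beta,v_i\rangle)^2+\gamma\lambda\|\beta\|^2+\frac\rho\lambda\sum_i\pi_i^2y_i^2+\frac1{m^2}\Big(\sum_i\pi_i|y_i|\Big)^2\Big].$$

*Proof.* Since $|\bar u_i|\le1$, we have $q_i\in[0,1]$, and $q_i=1$ on the pilot. The variable $\bar u_i$ is centered and independent of $\eta_i$, so $\mathbb Eq_i=\rho+(1-\rho)a_i=\pi_i$.

Note that $w_i\le d_i\le\pi_i$ and $w_i=(\pi_i-\rho)(1-a_i)$. Since $\rho\le\gamma(\pi_i-\rho)$, we get $\mathbb Ez_i^2\le\min(\rho,\gamma w_i)$. The definition of $\Gamma$ gives

$$|P_{il}|\le1/\lambda,\qquad \sum_lw_lP_{il}^2\le P_{ii}\le1/\lambda.$$

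Hence $\mathbb Eu_i^2\le1/\lambda$. By Bernstein's inequality, $\mathbb P(|u_i|>x)\le2e^{-\lambda x/5}$ for $x\ge1/2$. Therefore

$$\mathbb E(u_i-\bar u_i)^2\le\mathbb E(|u_i|-\tfrac12)_+^2\le Ce^{-\lambda/10}=Cm^{-2}.$$

Rearranging (4) gives

$$q_i-\pi_i=z_i-w_iu_i+(\eta_i-\rho)d_iu_i+(1-\eta_i)d_i(u_i-\bar u_i).$$

Let $\hat\beta=\Gamma^{-1}\sum_iw_iy_iv_i$, which minimizes $\sum_iw_i(y_i-\langle\beta,v_i\rangle)^2+\lambda\|\beta\|^2$. Then $\sum_iy_i(q_i-\pi_i)$ equals

$$\sum_iz_i(y_i-\langle\hat\beta,v_i\rangle)+\sum_iz_iw_iP_{ii}y_i+\sum_{i\ne l}y_id_iP_{il}(\eta_i-\rho)z_l+\sum_iy_i(1-\eta_i)d_i(u_i-\bar u_i).$$

We bound the four second moments in turn.

- By the minimizing property, the first is at most $\gamma\sum_i\pi_i(y_i-\langle\beta,v_i\rangle)^2+\gamma\lambda\|\beta\|^2$.
- The second is at most $\rho\lambda^{-2}\sum_i\pi_i^2y_i^2$.
- In the third, terms indexed by different unordered pairs are uncorrelated. It is therefore at most $2\rho\sum_iy_i^2d_i^2\,\mathbb Eu_i^2\le2\rho\lambda^{-1}\sum_i\pi_i^2y_i^2$.
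- By Minkowski's inequality, the fourth is at most $Cm^{-2}(\sum_i\pi_i|y_i|)^2$.

Finally, add the expected conditional variance from Lemma 3, using $\mathbb Eq_i=\pi_i$ and $\gamma\lambda\ge1$. $\square$

The last lemma shows that no sample can be tailored to many blocks at once. For a set $S$ of at most $2m$ instances and a block $j$, put

$$N_Q=\#\{i\in S:X_i^{(j)}\in Q\},\qquad b_Q=\sum_{i\in S}\psi_Q(X_i^{(j)}).$$

Call $(S,j)$ *crowded* if some $N_Q>4m/D$. Call it *even* if $|S|\ge m/2$ and fewer than $D/48$ cubes have $b_Q^2\ge m/(32D)$.

**Lemma 5.** *In the setting of Theorem 3, let $S$ be any random set with $|S|\le2m$. Let $J$ be a uniform block, independent of the pool and $S$. For large $m$,*

$$\mathbb P\big((S,J)\text{ is even}\big)\le Cp^{-\epsilon/(1+\epsilon)}.$$

*If $D\le m^{1-b}$, the same bound holds for "even or crowded".*

*Proof.* First fix $S$ and $j$. A Chernoff bound shows that the pair is crowded with probability at most $De^{-2m/(3D)}$.

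Suppose $|S|\ge m/2$. Call a cube thin if it contains fewer than $m/(16D)$ points of $S$ with $|\psi_Q|=1$. In a fixed family of at least $D/2$ cubes, the number of such points is binomial with mean at least $m/8$. It is below $m/16$ with probability at most $e^{-m/64}$. Thus at least $D/2$ cubes are not thin, except with probability $2^De^{-m/64}\le e^{-m/128}$.

Condition on the cube of each point and on the values $|\psi_Q|$. The signs are then independent and symmetric. By the Paley–Zygmund inequality, each cube that is not thin has $b_Q^2\ge m/(32D)$ with probability at least $1/12$, independently of the others. So the pair is even with probability at most $e^{-m/128}+e^{-D/192}$.

Since $\log p=m^{o(1)}$, the event in either assertion has probability at most $1/p$ for each fixed pair. The blocks are independent. For fixed $S$, the event therefore occurs in at least $x=\lceil3m\log n\rceil$ blocks with probability at most $1/x!\le e^{-x}$.

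There are at most $(n+1)^{2m}$ sets $S$. Outside an event of probability $1/p$, every set has fewer than $x$ such blocks. The required probability is thus at most $1/p+x/\lfloor p/k\rfloor$, and Assumption 3 finishes the proof. $\square$

### A.2 Proof of Theorem 1

(a) Condition on the folds. Let $\mathcal G_h$ be generated by the pilot indicators, noise variables and rounding seed of $F_h$. These three $\sigma$-fields are independent. With $r_i=f(X_i)-\hat f_h(X_i)$, write

$$n(\tilde\theta-\theta_n)=\sum_h(A_h+B_h),\qquad A_h=\sum_{i\in F_h}\frac{\varepsilon_i\xi_i}{\pi_i},\qquad B_h=\sum_{i\in F_h}r_i\Big(\frac{\xi_i}{\pi_i}-1\Big).$$

Given $\mathcal G_{h+1}$ and $\mathcal G_{h+2}$, the quantities $r_i,\pi_i,v_i$ on $F_h$ are fixed. By Lemma 4, the indicators on $F_h$ have means $\pi_i$, and by construction they are independent of the noise on $F_h$. Hence $A_h$ and $B_h$ are conditionally centered and uncorrelated, and $A_h$ has conditional variance $\sum_{i\in F_h}\sigma_i^2/\pi_i$. This proves the budget claim and unbiasedness.

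The error of fold $h+1$ is measurable with respect to $\mathcal G_{h+1}\vee\mathcal G_{h+2}$. It is therefore uncorrelated with the error of fold $h$. Every pair of folds is consecutive modulo 3, so

$$\mathcal E=\frac m{n^2}\sum_h\mathbb EB_h^2.\tag{7}$$

For $g=\langle\omega,\Phi_h\rangle$, apply Lemma 4 with $y_i=r_i/\pi_i$ and $\beta=2n\omega/m$. Then $\langle\beta,v_i\rangle=g(X_i)/\pi_i$. Use $\pi_i\ge m/(2n)$ and extend the sums from $F_h$ to the whole pool. The conditional expectation of $mB_h^2/n^2$ is at most

$$C\Big[\|r-g\|_n^2+\kappa\|\omega\|^2+\Big(\frac{m^2}{n^2\log m}+\frac1m\Big)\|r\|_n^2\Big].$$

Minimizing over $\omega$ proves (a).

(b) By (7), the $B_h$ are negligible. Also,

$$\pi_i\Big(\frac1{\pi_i}-\frac1{\pi_i^*}\Big)^2\le\frac{2n}m\Big|\frac{\pi_i}{\pi_i^*}-1\Big|.$$

Computing second moments within each fold therefore gives

$$\sqrt m(\tilde\theta-\theta_n)=\frac{\sqrt m}n\sum_i\frac{\varepsilon_i\xi_i}{\pi_i^*}+o_p(1).$$

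Reveal the folds, pilot indicators and seeds first. Then reveal the pilot labels one at a time, followed by the remaining acquired labels. The sum above is a martingale in this order. Its predictable variance is $\sum_iy_i\xi_i$, where $y_i=m\sigma_i^2/(n\pi_i^*)^2\le C/m$.

Lemma 4 with $\beta=0$, applied within each fold, shows that

$$\sum_iy_i\xi_i=\sum_iy_i\pi_i+o_p(1)=V^*+o_p(1).$$

The fourth moments of the increments sum to $O(1/m)$. By (3) and Cauchy–Schwarz, $V^*$ is bounded away from zero and infinity. The martingale central limit theorem now applies.

The same foldwise calculation, together with the bounded fourth moments, gives $mn^{-2}\sum_i\xi_i\varepsilon_i^2/\pi_i^2=V^*+o_p(1)$. The quantity $mn^{-2}\sum_i\xi_i(f(X_i)-\check f_i)^2/\pi_i^2$ has mean at most $2\mathbb E\|f-\check f\|_n^2\to0$. Cauchy–Schwarz yields $\hat V=V^*+o_p(1)$. $\square$

### A.3 Proof of Theorem 2

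Fix $h$. Without conditioning on the folds, the pilot of $F_{h+1}$ is an independent Bernoulli sample of the whole pool, with expected size $\mu=\gamma m/12$.

Let $\bar r_i=\mathbb ER_i$. The sub-Gaussian tail gives $|\bar r_i-(f-\hat f)(X_i)|\le1/m$, and so $|\bar r_i|\le2$. Each $\sqrt{\mathcal L_j}$ is a seminorm bounded by $\|\cdot\|_n$. It thus suffices to work with $\bar r$ in place of $f-\hat f$.

The variables $Z_i=W_i-\bar r_i$ are independent and centered, with $|Z_i|\le2Tn/\mu$ and $\mathbb EZ_i^2\le2n/\mu$. Put

$$U_j=\tfrac1nW^\top H_j^\circ W,\qquad U_*=\tfrac1n(\bar r^\top\bar r+2\bar r^\top Z),\qquad e_j=(I-H_j^\circ)\bar r,\qquad \Lambda_j=\tfrac1n\bar r^\top e_j.$$

Then

$$U_*-U_j=\Lambda_j+\tfrac2ne_j^\top Z-\tfrac1nZ^\top H_j^\circ Z,\tag{8}$$

$$\mathcal L_j(\bar r)\le\Lambda_j\le\mathcal L_j(\bar r)+4\operatorname{df}_j/n.\tag{9}$$

*The linear term.* Since $0\preceq I-H_j^\circ\preceq2I$, we have $\|e_j\|_n^2\le2\Lambda_j$. The ridge fit $g=H_j\bar r$ satisfies $\max_i|g_i|\le\|g\|_{K^{(j)}}\le\sqrt{m\Lambda_j}$, because $\kappa\ge1/m$. Thus $\|e_j\|_\infty\le4+\sqrt{m\Lambda_j}$. Bernstein's inequality and $T^2\le C\Delta$ give, with probability at least $1-2e^{-\Delta}$,

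$$\frac2n|e_j^\top Z|\le C\sqrt{\frac{\Lambda_j\Delta}\mu}+C\big(1+\sqrt{m\Lambda_j}\big)\frac{T\Delta}\mu\le\frac{\Lambda_j}2+\frac{C\Delta^3}{\gamma^2m}.$$

*The quadratic term.* We have $0\preceq H_j\preceq I$ and $(H_j)_{ii}\le1/(n\kappa)\le m/n$. Hence the entries of $H_j^\circ$ in absolute value, and its squared row norms, are at most $m/n$. Also $\|H_j^\circ\|_{\rm op}\le1$ and $\|H_j^\circ\|_F^2\le\operatorname{df}_j$. By Lemma 2, with probability at least $1-Ce^{-\Delta}$,

$$\frac1n|Z^\top H_j^\circ Z|\le C\Big(\frac{\sqrt{\operatorname{df}_j\Delta}}\mu+\frac\Delta\mu+\frac{T\sqrt m\,\Delta^{3/2}}{\mu^{3/2}}+\frac{T^2m\Delta^2}{\mu^2}\Big)\le\operatorname{pen}_j+\frac{C\Delta^3}{\gamma^2m}.$$

Here $\operatorname{pen}_j$ is the penalty in (5), with $C_1$ large enough.

*Selection.* Both bounds hold for all $j$, except with probability $C/m$. Let $\hat\jmath$ be the selected index and put $R=C\Delta^3/(\gamma^2m)$. By (8), for every $j$,

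$$\tfrac12\Lambda_{\hat\jmath}-R\le U_*-U_{\hat\jmath}+\operatorname{pen}_{\hat\jmath}\le U_*-U_j+\operatorname{pen}_j\le\tfrac32\Lambda_j+2\operatorname{pen}_j+R.$$

On the exceptional event, $\mathcal L_{\hat\jmath}(f-\hat f)\le1$. Combine these bounds with (9) and Theorem 1(a). $\square$

### A.4 Proof of Theorem 3

In (6), draw $J$ and the signs uniformly, and draw $\theta\sim\mathcal N(0,1/\nu)$ with $\nu=100\log m$, all independently. Then $\theta^*=\theta$ and $\operatorname{Var}f(X_1)\le\delta^2$.

We may clip the estimator to $[-1,1]$. The event $|\theta|>1/2$ then contributes $O(m^{-6})$ to its Bayes risk. Since $m/n\to0$, cases (a) and (b) follow if the Bayes risk is at least

$$\frac1{m+\nu}+\frac{c'\delta^2}m\tag{10}$$

for a constant $c'>0$.

**Step 1: the risk in terms of imbalance.** Let $S$ be the labeled set and $N=|S|$. Define $N_Q$ and $b_Q$ using block $J$. The probabilities of the queries depend only on observed quantities, so they cancel from the posterior.

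Given the data, $J$ and $\zeta$, the parameter $\theta$ is normal with variance $1/(N+\nu)$ and mean

$$\frac{\sum_{i\in S}Y_i-\delta\sum_Q\zeta_Qb_Q}{N+\nu}.$$

Given the data, $J$ and $\theta$, the signs are independent with means

$$\tau_Q=\tanh\Big(\delta\sum_{i\in S}\psi_Q(X_i^{(J)})(Y_i-\theta)\Big).$$

Reveal $J$ to the estimator and apply the law of total variance. The expected conditional variance of $\sum_Q\zeta_Qb_Q$ can only decrease if we also condition on $\theta$. The Bayes risk is therefore at least

$$\mathbb E\frac1{N+\nu}+\delta^2\,\mathbb E\frac{\sum_Qb_Q^2(1-\tau_Q^2)}{(N+\nu)^2}.\tag{11}$$

**Step 2: most signs remain unknown.** Let $G_Q=\sum_{i\in S}\psi_Q(X_i^{(J)})\varepsilon_i$. This is a martingale in the order of the queries, so $\mathbb EG_Q^2\le\mathbb EN_Q$. Moreover,

$$\tau_Q^2\le2\min(1,\delta^4N_Q^2)+2\delta^2G_Q^2\le2\delta^2(N_Q+G_Q^2).$$

It follows that

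$$\mathbb E\sum_Q\tau_Q^2\le4\delta^2m.\tag{12}$$

In all three cases $\delta^2\le cD/m$ for large $m$, because $\log p\le D$. For small $c$, the event $\mathcal A_1=\{\sum_Q\tau_Q^2>D/96\}$ has probability at most $1/4$.

**Step 3: the sample is rarely balanced in the true block.** Let $S'$ consist of the first $\min(N,2m)$ queries. In case (a), let $\mathcal A_2$ be the event that $(S',J)$ is even. Here $J$ is independent of the pool and $S'$, so Lemma 5 gives $\mathbb P(\mathcal A_2)\le1/4$.

In case (b), let $\mathcal A_2$ be the event that $(S',J)$ is even or crowded. Let $\mathbb P_0$ describe the same experiment with $\delta=0$. Under $\mathbb P_0$, Lemma 5 applies and gives $\log(1/\mathbb P_0(\mathcal A_2))\ge c'\log p$.

Stop the transcript when the procedure ends, reaches $2m$ queries, or first becomes crowded in block $J$. A crowded sample stays crowded, so the stopped transcript, with the pool and $J$, determines $\mathcal A_2$. Let $\mathrm{KL}$ be the divergence of $\mathbb P$ from $\mathbb P_0$ for the stopped transcript together with the pool, the seed, $J$ and $\theta$.

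Consider a query in cube $Q$, and let $\tau$ be the current posterior mean of $\zeta_Q$. The label minus $\theta$ is a mixture of $\mathcal N(u,1)$ and $\mathcal N(-u,1)$, with weights $(1\pm\tau)/2$ and $|u|\le\delta$. Its $\chi^2$ divergence from $\mathcal N(0,1)$, which bounds its Kullback–Leibler divergence, is

$$\cosh(u^2)-1+\tau^2\sinh(u^2)\le\delta^4+2\delta^2\tau^2.$$

Each cube receives at most $5m/D$ queries before stopping. The successive posterior means $\tau_{Q,t}$ form a martingale, so Doob's inequality and (12) give $\mathbb E\sum_Q\max_t\tau_{Q,t}^2\le16\delta^2m$. By the chain rule,

$$\mathrm{KL}\le2m\delta^4+2\delta^2\cdot\frac{5m}D\cdot16\delta^2m\le\frac{C\delta^4m^2}D\le Cc^2\log p.$$

Data processing gives $\mathbb P(\mathcal A_2)\log(1/\mathbb P_0(\mathcal A_2))\le\mathrm{KL}+\log2$. Hence $\mathbb P(\mathcal A_2)\le1/4$ for small $c$ and large $m$.

**Step 4: conclusion of (a) and (b).** Let $\mathcal A_3=\{N\notin[m/2,2m]\}$. Outside $\mathcal A_1\cup\mathcal A_2\cup\mathcal A_3$,

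$$\sum_Qb_Q^2(1-\tau_Q^2)\ge\frac m{32D}\Big(\frac D{48}-\frac D{96}\Big)=\frac m{3072}.$$

For the first term of (11), use the identity

$$\frac1{N+\nu}=\frac1{m+\nu}-\frac{N-m}{(m+\nu)^2}+\frac{(N-m)^2}{(N+\nu)(m+\nu)^2}.$$

Since $\mathbb EN\le m$, its expectation is at least $1/(m+\nu)+c'\,\mathbb P(\mathcal A_3)/m$. The probabilities of $\mathcal A_3$ and of $(\mathcal A_1\cup\mathcal A_2\cup\mathcal A_3)^c$ sum to at least $1/2$. As $\delta\le1$, (11) implies (10).

**Step 5: case (c).** Fix $\theta=0$ and $J=1$, and keep the random signs. For each $f$, the centered summands of (1) are martingale differences. Thus

$$\mathcal E^*(f)+1=\frac m{n^2}\sum_i\mathbb E\Big[\frac1{\pi_i}+(f(X_i)-\hat f_i)^2\Big(\frac1{\pi_i}-1\Big)\Big].$$

Let $\omega_i\le\delta^2$ be the posterior variance of $f(X_i)$, given $X_i$ and the earlier history. The covariate $X_i$ is independent of that history, and (12) also holds at intermediate times. Therefore

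$$\mathbb E\omega_i\ge\tfrac12\delta^2(1-4\delta^2m/D)\ge\delta^2/4.$$

Average over the signs and apply Cauchy–Schwarz, using $\sum_i\mathbb E\pi_i\le m$:

$$\mathbb E\,\mathcal E^*(f)+1\ge\frac m{n^2}\sum_i\mathbb E\frac{1+\omega_i}{\pi_i}-\frac{m\delta^2}n\ge\Big(\frac1n\sum_i\mathbb E\sqrt{1+\omega_i}\Big)^2-\frac{m\delta^2}n.$$

Since $\sqrt{1+x}\ge1+x/3$ on $[0,1]$, the right side is at least $1+\delta^2/6-m\delta^2/n$. $\square$

### A.5 Proof of Theorem 4

**Upper bounds.** Take $\pi_i=m/n$ and $\hat f=0$. Then $V=1$, and $\mathcal E^*(f)=\mathbb E\mathcal E$ by (2). We build one kernel for each set of $k$ coordinates, so that $\Delta\asymp\log p$.

At level $l$, divide $[0,1]^k$ into dyadic cubes of side $2^{-l}$. Let $\Phi_l$ list the monomials of degree at most $\ell$ in the rescaled coordinates of each cube, set to zero outside that cube. Scale it by a constant so that $\|\Phi_l\|\le1$. For $D=2^{kl_0}\le m$, put

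$$\Omega=\sum_{l=0}^{l_0}2^{l(k/2-\alpha)},\qquad \omega_l=\frac{2^{l(k/2-\alpha)}}\Omega,\qquad \Phi=(\sqrt{\omega_l}\,\Phi_l)_{l\le l_0}.$$

Then $\|\Phi\|\le1$. The Gram matrix has rank at most $CD$, so $\operatorname{df}\le CD$.

Choose a coordinate set containing those on which $f$ depends. Let $g_l$ be the piecewise Taylor approximation of $f$ at level $l$, with $g_{-1}=0$. Then $\|f-g_l\|_\infty\le C2^{-l\alpha}$. By equivalence of norms on polynomials of degree at most $\ell$, the coefficients of $g_l-g_{l-1}$ in $\Phi_l$ have squared norm at most $C2^{l(k-2\alpha)}$. Consequently,

$$\|g_{l_0}\|_K^2\le C\sum_l\frac{2^{l(k-2\alpha)}}{\omega_l}=C\Omega^2\le C(D^{1-2s}+\log^2m).$$

Theorem 2 and $n\ge m^{3/2}$ now give

$$\mathcal E\le C\Big[D^{-2s}\Big(1+\frac{\gamma D\log m}m\Big)+\frac{\sqrt{D\log p}}{\gamma m}+\frac{\log^3p}{\gamma^2m}\Big].$$

If $s>1/4$, take $\gamma=1$ and $D\asymp(m/\sqrt{\log p})^{2/(4s+1)}$. Then $D\log m=o(m)$, and the bound has the stated order.

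If $s\le1/4$, take $\gamma=1/\log m$ and $D\asymp m$. The bound becomes $Cm^{-2s}+m^{-1/2+o(1)}$, as required.

**Lower bounds.** By scaling, $\mathcal B(D,\delta)\subset\mathcal F$ when $\delta=c_0D^{-s}$ and $c_0$ is small.

For label-free procedures and sequential active inference, apply Theorem 3(a) and (c) with $D\asymp m^{1/(2s+1)}$. For arbitrary procedures and $s>1/4$, apply Theorem 3(b) with $D\asymp(m/\sqrt{\log p})^{2/(4s+1)}$. In both cases the condition on $\delta$ holds for small $c_0$, and $\log m/m=o(\delta^2)$.

It remains to treat arbitrary procedures when $s\le1/4$. Use the prior of Section A.4 with $J=1$, with $\psi^2$ in place of $\psi$, and with $2m\le D\le Cm$ and $\delta=c_0D^{-s}$. Now

$$\theta^*=\theta+\frac{\delta\int\psi^2}{D}\sum_Q\zeta_Q.$$

After sampling, reveal the signs of all cubes that contain a labeled point. At least $D-N$ signs do not enter the likelihood. They remain independent and uniform, and independent of $\theta$. By Jensen's inequality, the Bayes risk is at least

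$$\mathbb E\frac1{N+\nu}+\frac{\delta^2}{4D^2}\,\mathbb E(D-N)\ge\frac1{m+\nu}+\frac{c'\delta^2}m.$$

The reduction at the start of Section A.4 gives an excess of at least $c'm^{-2s}$, after decreasing $c'$. $\square$

### A.6 Proof of Corollary 1

The lower bound is Theorem 3(a) and (c). For the upper bound, take $\pi_i=m/n$ and $\gamma=1/\log m$. For block $j$, use the features $2^{-1/2}\big(1,(\psi_Q(x^{(j)}))_Q\big)$. The true block has $\operatorname{df}_J\le D+1$ and

$$\mathcal L_J(f)\le\frac{2(\theta^2+D\delta^2)}m=2c\vartheta^2+o(1).$$

All other terms in Theorem 2 tend to zero under Assumption 3. $\square$
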